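# A rescaled projection algorithm of polylogarithmic complexity for bilevel variational inequality problems in time-invariant linear-quadratic control

Claude

*Autonomous unpublished manuscript*

**Abstract** We study bilevel variational inequalities in $L^2(0,1;\mathbb R^m)$ with a pointwise polytope constraint. Both operators are affine and are generated by linear time-invariant boundary value problems. The lower operator is monotone and the upper one is strongly monotone. For each fixed problem of this class, an adaptive projection algorithm reduces the gaps of both levels to $O(\varepsilon)$ in a number of operations polynomial in $\log(1/\varepsilon)$, and its outputs converge strongly as $\varepsilon\to0$. Operations are counted in exact real arithmetic with square roots and matrix exponentials of fixed size. Nothing is assumed about the solution, so singular arcs, chattering and nonunique lower-level solutions are allowed. The main tool is a polylogarithmic bound on the number of significant switchings of any approximate solution.

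**Keywords** Bilevel variational inequality problem · Projection and rescaling · Optimal control · Chattering · Complexity

**Mathematics Subject Classification** 47J20 · 49N10 · 65K15 · 65Y20 · 90C33

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $\mathcal H$, and let $A,F:\mathcal H\to\mathcal H$. The variational inequality problem is to

$$\text{find } y^*\in C \text{ such that } \langle Ay^*,z-y^*\rangle\ge0,\quad\forall z\in C. \tag{VIP}$$

Its solution set is denoted by $\mathrm{VI}(C,A)$. The bilevel problem selects one of these solutions:

$$\text{find } p\in \mathrm{VI}(C,A) \text{ such that } \langle Fp,y-p\rangle\ge0,\quad\forall y\in \mathrm{VI}(C,A). \tag{BVIP}$$

Tan, Li and Qin [1] combined inertia with the hybrid steepest descent method [2] and the projection and contraction method [3]. They proved strong convergence for pseudomonotone $A$ and tested their method on linear control systems with bounded controls. Their aim was speed, but their theorem gives no rate. We ask how fast the (BVIP) can be solved when it comes from such a control system.

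For general operators, the available complexity bounds are powers of $1/\varepsilon$; see, e.g., [4,5]. Zero-respecting first-order methods cannot do better [6]. In optimal control, rates for gradient projection, discretization and Tikhonov regularization are known under bang-bang, controllability or source conditions [7–9]. Interior point methods in function space converge linearly under coercivity and nondegeneracy assumptions [10].

Such conditions can fail even for constant coefficients. Optimal controls may switch infinitely often [11], and with two inputs the switchings may be chaotic [12]. Caponigro et al. [13] obtained algebraic rates for approximating chattering controls. Boarotto and Sigalotti [14] showed that generic single-input systems have only finitely iterated accumulations of switchings. To our knowledge, no algorithm of polylogarithmic complexity has been published for a class containing all these phenomena.

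We give such an algorithm for monotone affine time-invariant operators and polytope constraints. Our contributions are the following.

1. A primal-dual pair with gap $\eta$ has only polylogarithmically many switchings that are significant at level $\eta$. The bound is uniform in the Tikhonov parameter (Theorem 3.1).
2. For each fixed problem, both levels of the (BVIP) are solved to gap $O(\varepsilon)$ in polylogarithmically many exact real operations, including the cost of discretization (Theorem 3.2).

Our operator class is narrower than that of [1], but it contains both control examples of that paper. The exponents are very large, and the result is a complexity theorem rather than a practical method.

Several ideas are borrowed. The inner loop is a damped modulus, or Peaceman–Rachford, iteration [15,16]. Alternating it with coordinate rescaling follows Chubanov [17]. Lemma 3.1 is related to Stewart's bound for scaled projections [18], and the use of recurring rescaled pictures is inspired by Furstenberg [19].

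Section 2 collects preliminary facts. Section 3 states and analyzes the algorithm. Section 4 treats control problems, and Sect. 5 concludes.

## 2 Preliminaries

Let $\mathcal H=L^2(0,1;\mathbb R^m)$ and $\partial=d/dt$. We call $T:\mathcal H\to\mathcal H$ a *state-space operator* if

$$Tu=T_0u+T_1z,\qquad \dot z=T_2z+T_3u,\qquad T_4z(0)+T_5z(1)=\beta, \tag{2.1}$$

where the matrices are constant and the boundary value problem is uniquely solvable for every $u$. Constant, polynomial and sinusoidal data can be generated by additional states. Put

$$G_T(s)=T_0+T_1(sI-T_2)^{-1}T_3,\qquad d_T(s)=\det(sI-T_2).$$

Then $d_T(\partial)Tu=(d_TG_T)(\partial)u$ in the sense of distributions.

For an interval $I$, we write $nI$ for the concentric interval of length $n|I|$, and $f(I)=\int_If$. The negative part of $f$ is $f^-$. We use the Hardy–Littlewood inequality: the set of $t$ with $\sup_{r>0}r^{-1}\int_{t-r}^{t+r}|f|>\alpha$ has measure $O(\|f\|_1/\alpha)$.

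**Lemma 2.1** [20,21] *Let $C$ be nonempty, bounded, closed and convex, and let $A$ be monotone and Lipschitz continuous. Then $\mathrm{VI}(C,A)\neq\emptyset$. If $F$ is strongly monotone and Lipschitz continuous, then the (BVIP) has a unique solution $p$. Moreover, $\mathrm{VI}(C,A+\varepsilon F)=\{u_\varepsilon\}$ for $\varepsilon>0$, and $u_\varepsilon\to p$ in norm as $\varepsilon\to0$.*

**Lemma 2.2** *If a state-space operator $T$ is monotone, then $G_T(i\omega)+G_T(i\omega)^*\succeq0$ for all sufficiently large $|\omega|$.*

*Proof* Let $v$ be a complex polynomial vector, let $\varphi\in C_c^\infty(0,1)$, and put $u=d_T(\partial)d_T(-\partial)v(\partial)\varphi$. This function is orthogonal to every $T_1e^{tT_2}z_0$. Monotonicity of the complexified linear part of $T$ therefore gives

$$\int |d_T(i\omega)|^4\operatorname{Re}\langle G_T(i\omega)v(i\omega),v(i\omega)\rangle\,|\hat\varphi(\omega)|^2d\omega\ge0 .$$

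The factor in front of $|\hat\varphi|^2$ is a real polynomial. Replacing $\varphi$ by $e^{i\lambda t}\varphi$ and letting $\lambda\to\pm\infty$ shows that it is nonnegative for large $|\omega|$. Apply this to the columns of a polynomial matrix that diagonalizes the rational Hermitian matrix $G_T+G_T^*$ by congruence. □

## 3 Main results

We work under the following conditions.

- (C1) $C=\{u\in\mathcal H:u(t)\in\Omega\text{ a.e.}\}$, where $\Omega=\{v\in\mathbb R^m:v\ge0,\ Ev\le b\}$ is bounded and contains a point $\bar v>0$ with $E\bar v<b$.
- (C2) $A$ is a monotone state-space operator.
- (C3) $F$ is a $\psi$-strongly monotone state-space operator.

After a translation, every polytope with nonempty interior has the form in (C1). Constants implied by $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $A,F,\Omega$.

Fix $\varepsilon\in(0,1)$. To a control and a multiplier $w=(u,\lambda)\in L^2(0,1;\mathbb R^N)$ we attach

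$$\mu=(Au+\varepsilon Fu+E^{\m T}\lambda,\ b-Eu).$$

The pairs $\xi=(w,\mu)$ form an affine space $\mathcal A$. Their components are denoted by $\xi_e$, $1\le e\le2N$. The involution $e\mapsto e'$ exchanges $w_j$ and $\mu_j$. The *gap* is $\Gamma(\xi)=\int_0^1w\cdot\mu$. Since

$$\Gamma(\xi^1-\xi^2)\ge\varepsilon\psi\|u^1-u^2\|^2,\qquad \xi^1,\xi^2\in\mathcal A, \tag{3.1}$$

it is convex on $\mathcal A$. Pointwise linear programming duality, with basic multipliers, extends $u_\varepsilon$ to some $\xi^*\in\mathcal A$ with $\xi^*\ge0$ and $\Gamma(\xi^*)=0$.

A *mesh* is a partition of $(0,1)$ into dyadic cells. It is *graded* if the lengths of adjacent cells differ by a factor of at most 2. We write $J\sim J'$ if two cells are equal or adjacent. A *weight* is a positive function $W:(0,1)\to\mathbb R^{2N}$ with constant values $W_{e,J}$ on each cell $J$. For $j\le N$ put

$$\Lambda_j=W_{j'}/W_j,\qquad x_j=\Lambda_j^{1/2}(w_j-W_j),\qquad y_j=\Lambda_j^{-1/2}(\mu_j-W_{j'}).$$

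By the Lax–Milgram lemma, for each $z\in L^2$ there is exactly one $\xi[z]\in\mathcal A$ with $x+y=z$. Set $g[z]=x-y$. By (3.1), $x$, $y$ and $g$ are nonexpansive functions of $z$.

Let $K$ be a large integer and $\delta=K^{-51}$. In each cell $J$, mark the points at distance $2^{-i}|J|$ from an endpoint, $1\le i\le K$. Divide each resulting *layer* into $\delta^{-9}$ equal parts. Let $\Pi$ denote averaging over the intervals of this *grid*.

---

**Algorithm 3.1** Rescaled projection algorithm for (BVIP)

**Initialization:** Take $\varepsilon\in(0,1)$, an integer $K$, $\eta=1/2$, and the mesh with two cells.

**Step 1.** Set all weights equal to 1.

**Step 2.** Starting from $z_0=0$, perform $K^{52}$ iterations

$$z_{n+1}=(1-\delta)\,|\Pi g[z_n]|\qquad\text{(componentwise)}.$$

Let $\tilde z$ be the last iterate and $\tilde\xi=\xi[\tilde z]$. Compute $\tilde\rho_{e,J}=W_{e,J}\int_J|\Pi\tilde\xi_{e'}|$.

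**Step 3.** If the largest $\tilde\rho_{e,J}$ exceeds $2\eta$, halve the corresponding $W_{e,J}$ and go to Step 2.

**Step 4.** If $\eta\le\varepsilon^3/K^2$, stop. Return the control $\tilde u$ of $\tilde\xi$, and put $v_\varepsilon=P_C\tilde u$.

**Step 5.** If $W_{e,J}W_{e',J'}|J|<\eta/K^7$ for some $e$ and some $J\sim J'$, bisect one such $J$. Otherwise halve $\eta$ and bisect the two end cells. Restore grading by the fewest further bisections, and go to Step 1.

---

**Remark 3.1** The modulus in Step 2 requires one projection onto the nonnegative cone. For a step function $z$ on the grid, $w$ can be eliminated pointwise. The states in (2.1) then solve an affine differential equation with constant coefficients on each grid interval. One matrix exponential per interval gives the transition map and the averages, and the boundary conditions form a nonsingular linear system of fixed size.

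Hence one iteration costs $O(K^{461})$ operations if the mesh has at most $K$ cells. An *operation* is an exact real arithmetic operation, comparison, square root, or exponential of a matrix of fixed size. The output $\tilde u$ is a piecewise exponential polynomial, and $v_\varepsilon(t)=P_\Omega\tilde u(t)$.

We first study the equations locally. Every $\xi\in\mathcal A$, and every constant pair, satisfies

$$d(\partial)\mu=(dG)(\partial)w,\qquad d=s\,d_Ad_F,\qquad G=\begin{pmatrix}G_A+\varepsilon G_F&E^{\m T}\\-E&0\end{pmatrix}. \tag{3.2}$$

By Lemma 2.2, $G(i\omega)+G(i\omega)^*\succeq0$ for $|\omega|\ge\omega_0$, with $\omega_0$ independent of $\varepsilon$.

**Lemma 3.1** *There are $c,\omega_1>0$ such that $Z(s)=\Lambda^{1/2}(G(s)+\Lambda)^{-1}\Lambda^{1/2}$ exists and is bounded in the sector $|s|\ge\omega_1$, $|\operatorname{Re}s|\le c|s|$. This holds uniformly in $\varepsilon$ and in the positive diagonal matrix $\Lambda$.*

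*Proof* Let $P$ be the projection onto the control block, let $\Lambda_1=\Lambda+\varepsilon P$, and let $G_0$ be $G$ with $\varepsilon=0$. Put

$$T=I+\Lambda_1^{-1/2}G_0\Lambda_1^{-1/2}.$$

For large $|\omega|$ we have $\|T(i\omega)^{-1}\|\le1$. By Jacobi's formula for complementary minors, all minors of $T(i\omega)$ are $O(|\det T(i\omega)|)$. The same then holds for the minors of $T(i\omega)-I$.

Each minor of $T-I$ is a constant multiple of a fixed rational function. Its relative variation in the disc $|s-i\omega|\le2c|\omega|$ is therefore $O(c)$. For small $c$ it follows that $|\det T(s)|\asymp|\det T(i\omega)|$ in this disc and that $T^{-1}$ is bounded there.

Now $\Lambda_1^{-1/2}(G+\Lambda)\Lambda_1^{-1/2}=T+B$, where $B$ is uniformly bounded and holomorphic for large $|s|$. Lemma 2.2, applied to $F-\psi I$, bounds $(T+B)^{-1}$ on the imaginary axis. Hence $(I+T^{-1}B)^{-1}=I-(T+B)^{-1}B$ is bounded there. By Cauchy's estimate for $T^{-1}B$, it remains bounded in a thinner sector. Since $\Lambda\le\Lambda_1$, the lemma follows. □

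Let $k_h(t)=e^{-|t|/h}/(2h)$. For an interval $I$ define

$$D_I(h)=\iint_{I\times I}k_h(t-s)\,w(t)\cdot\mu(s)\,dt\,ds,\qquad a(I)=\frac1{|I|}\sum_jw_j(I)\mu_j(I).$$

For $\xi^*$, the *activity* $a(I)$ is positive exactly when some constraint is slack on part of $I$ and has a positive multiplier on another part. It thus measures the significance of the switchings in $I$.

**Lemma 3.2** (a) *Let $\xi\in L^2$ solve (3.2) on $I=(t_0,t_1)\subset(0,1)$. Suppose that*

$$\int_{I\cap(t_i-r,t_i+r)}|\xi_e|\le\alpha_er$$

*for $i=0,1$, all $e$ and all $r>0$. Then, for $0<h\le|I|$,*

$$D_I(h)-\int_Iw\cdot\mu\ \lesssim\ (h|I|)^{1/2}\max_e\alpha_e\alpha_{e'} .$$

(b) *If $\xi\in L^2$ is a nonnegative solution of (3.2) on $3I\subset(0,1)$, and $0<h\le|I|$, then*

$$D_I(h)\lesssim\int_{3I}w\cdot\mu+(h/|I|)^{1/2}a(3I).$$

*Proof* (a) Enlarge the $\alpha_e$ until all products $\alpha_e\alpha_{e'}$ are equal, and rescale time so that $|I|=1$. In this proof let $x_j=w_j/\alpha_j$ and $y_j=\mu_j/\alpha_{j'}$, both extended by zero outside $I$. Let $Z$ be the rescaled matrix of Lemma 3.1 with $\Lambda_j=\alpha_{j'}/\alpha_j$, and let $q$ be the rescaled polynomial $\det(d(G+\Lambda))$.

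Then $qZ$ is a polynomial matrix, and $q$ has no zeros in the sector. Factoring $q$ and applying Cauchy's estimate to $Z$ gives, in a smaller sector,

$$|q^{(k)}(s)|+\|(qZ)^{(k)}(s)\|\lesssim|s|^{-k}|q(s)|. \tag{3.3}$$

The distribution $q(\partial)x-(qZ)(\partial)(x+y)$ is supported in $\{t_0,t_1\}$. Its Laplace transform is $\sum_ie^{-st_i}q(s)r_i(s)$, where the $qr_i$ are polynomials. Test it against $e^{-s(t-t_i)}\chi(|s|(t-t_i))$, where $\chi\in C_c^\infty(-1,1)$ equals 1 near 0. By (3.3) and the hypothesis, $|r_i(s)|\lesssim|s|^{-1}$ in the sector. Thus $|r_i'(i\omega)|\lesssim\omega^{-2}$ for large $|\omega|$.

Put $r(\omega)=\sum_ie^{-i\omega t_i}r_i(i\omega)$. Then $\hat x-r=Z(\hat x+\hat y)$. Since $G+G^*\succeq0$, we get $\operatorname{Re}\langle\hat x-r,\hat y+r\rangle\ge0$. Consequently,

$$\operatorname{Re}\langle\hat x,\hat y\rangle\ge\operatorname{Re}\langle r,\hat y-\hat x\rangle\quad\text{for large }|\omega|.$$

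By Plancherel's theorem,

$$\int x\cdot(y-k_h*y)=\frac1{2\pi}\int m_h\operatorname{Re}\langle\hat x,\hat y\rangle\,d\omega,\qquad m_h=\frac{h^2\omega^2}{1+h^2\omega^2}.$$

Bounded frequencies contribute $O(h^2)$. After these are removed by a smooth cutoff, the symbols $\sigma_i=m_hr_i$ satisfy

$$|\sigma_i|+|\omega||\sigma_i'|\lesssim h^{1/2}|\omega|^{-1/2}.$$

Splitting at $|\omega|=1/|t|$ and integrating by parts shows that their inverse transforms are $O(h^{1/2}|t|^{-1/2})$. The remaining frequencies therefore contribute at least

$$-O(h^{1/2})\sum_i\int_I|t-t_i|^{-1/2}(|x|+|y|)\,dt=-O(h^{1/2}).$$

(b) The Hardy–Littlewood inequality provides points $t_0,t_1$ in the outer thirds of $3I$ for which $\alpha_e\lesssim\xi_e(3I)/|I|$. Apply (a). □

We can now bound the number of significant switchings.

**Theorem 3.1** *Assume (C1)–(C3). There is a constant $c_*$ with the following property. Let $\varepsilon\in(0,1)$, $L\ge2$ and $\eta\ge2^{-L}$. Let $\xi\in L^2$ be a nonnegative solution of (3.2) on $(0,1)$ with $\|\xi_e\|_1\le2^L$ for all $e$ and $\Gamma(\xi)\le\eta$. Then every family of disjoint intervals $I\subset(0,1)$ with $|I|\ge2^{-L}$ and $a(I)\ge\eta$ has at most $L^{c_*}$ members.*

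*Proof* Suppose that there are counterexamples for arbitrarily large exponents. Add $2^{-3L}$ to every component. Then (3.2) persists and $\Gamma(\xi)\lesssim\eta$. All lengths and masses $\xi_e(I)$ considered below lie between $2^{-4L}$ and $2^{L+1}$.

For a set $\gamma$ of $N$ columns, let $\Delta_\gamma$ be the corresponding minor of $[\,dG,\,-dI\,]$. The *label* of an interval $I$ consists of:

- the measures $1_I\xi_e\,dt/\xi_e(I)$, transported affinely to $[0,1]$;
- the polynomials $\Delta_\gamma(s/|I|)\prod_{e\in\gamma}\xi_e(I)$, all divided by the largest modulus of any of their coefficients.

Labels lie in a fixed compact metric space, with the weak topology on measures.

**Claim 1.** There is a sequence of counterexamples with intervals $I$, $|I|\to0$, having the following properties. The interval $I$ begins with a subinterval $J_0$ and ends with a subinterval $J_1$, where $h\le|J_i|<2h$ for some $h=o(|I|)$. Moreover:

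(a) the labels of $I,J_0,J_1$ converge to the same limit;

(b) $\xi_e(J_0)\asymp\xi_e(J_1)=o(\xi_e(I))$ for every $e$;

(c) $D:=D_I(h)$ satisfies $D-D_{I\setminus(J_0\cup J_1)}(h)=o(D)$ and $\eta=o(D)$.

Fix a large integer $\nu$, and split the label space into $B$ pieces of diameter at most $1/\nu$. Color an interval by the piece containing its label and by the integer parts of $\log_2|I|$ and all $\log_2\xi_e(I)$. Keep the largest color class of the given family, and call it a *generation*.

Divide this generation into groups of $2\lceil M\nu L^2\rceil$ consecutive members, where $M$ is a large constant, and discard the remainder. In each group, let $I_n$ be the convex hull of the $2n$ middle members. The product of $D_{I_n}(h)$ over dyadic $h\in[2^{-L-1},1]$ increases with $n$, and its logarithm has range $O(L^2)$. Hence some $n>\nu$ satisfies

$$D_{I_n}(h)\le(1+1/\nu)D_{I_{n-1}}(h)\quad\text{for all these }h.$$

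The selected hulls form the next family. Repeat the construction.

Each repetition divides the cardinality by at most $O_\nu(L^{2N+3})$. A counterexample with a sufficiently large exponent therefore has generations $0,\dots,B+2$. Two of the generations $1,\dots,B+1$ have labels in the same piece. Take $I$ from the later one, and let $J_0,J_1$ be its first and last members from the earlier one. Let $\nu\to\infty$. This gives all assertions except $\eta=o(D)$.

For the last assertion, take a member $J$ of the generation of $J_0$ with $3J\subset I$. It contains at least $2\nu$ original intervals, with lengths comparable to some $h_*\le h$. Lemma 3.2(b) gives

$$\nu\eta\lesssim D_J(h_*)\lesssim\eta+a(3J)\lesssim\eta+D.$$

This proves Claim 1.

We now rescale time and all components so that $I=(0,1)$ and $\xi_e(I)=1$. Divide $D$ and $\eta$ by the original $a(I)$. The product $w\cdot\mu$ then means $\sum_j\theta_jw_j\mu_j$, where $\theta_j\ge0$ and $\sum_j\theta_j=1$. Put $m_e=\xi_e(J_0)\to0$. Along a subsequence, the $\theta_j$ converge and the ratios $m_e/h$ converge in $[0,\infty]$. Let $\zeta_e$ be the limiting probability measures, and let

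$$\mathcal V=\{e:m_e/h\to0\}.$$

We use the following fact, obtained by comparing coefficients.

$(*)$ If polynomials $f_\nu(s)$ of bounded degree and $\alpha_\nu f_\nu(\beta_\nu s)$ have the same nonzero limit, where $\beta_\nu\to0$ or $\infty$, then this limit is a monomial $cs^k$, and $\alpha_\nu\beta_\nu^k\to1$.

By (a) and $(*)$, the limiting minors are monomials or zero. Choose $\gamma$ whose limit is nonzero and has the least degree $n$. By Cramer's rule,

$$q(\partial)\xi_e=\sum_{f\notin\gamma}q_{ef}(\partial)\xi_f,\qquad e\in\gamma,$$

where $q$ and the $q_{ef}$ are signed minors, multiplied by a common factor. Choosing this factor suitably and using (a), we have

$$\begin{aligned}&q(s)\to s^n, && q_{ef}(s)\to c_{ef}s^{n+n_{ef}},\quad n_{ef}\ge0,\\ &|J_i|^nq(s/|J_i|)\to s^n, && |J_i|^n\frac{\xi_f(J_i)}{\xi_e(J_i)}\,q_{ef}(s/|J_i|)\to c_{ef}s^{n+n_{ef}}.\end{aligned} \tag{3.4}$$

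If $c_{ef}\ne0$, then $m_f\asymp m_eh^{n_{ef}}$. In that case,

$$n_{ef}\ge1\ \Rightarrow\ f\in\mathcal V,\qquad n_{ef}=0\ \Rightarrow\ (e\in\mathcal V\Leftrightarrow f\in\mathcal V). \tag{3.5}$$

**Claim 2.** For $e\in\gamma$, the distribution $P_e=\zeta_e-\sum_fc_{ef}\partial^{n_{ef}}\zeta_f$ is constant on $(0,1)$. It vanishes there if $e\in\mathcal V$.

Let $\partial^{-1}$ denote integration from the left, and put $\Phi=\partial^{-n}(1_I\xi)$. On $(0,1)$,

$$P^\nu=q(\partial)\Phi_e-\sum_fq_{ef}(\partial)\Phi_f$$

is a polynomial of degree less than $n$, and $P^\nu\to P_e$. The same construction in the normalization of $J_0$ yields $(|J_0|/m_e)P^\nu(|J_0|t)$. By (a), this also tends to $P_e$.

If $P_e\ne0$, then $(*)$ gives $P_e=ct^k$ and $|J_0|^{k+1}/m_e\to1$. Integrating from the right and using $J_1$ shows that $P_e$ is also a monomial in $1-t$. Thus $k=0$ and $e\notin\mathcal V$. This proves Claim 2.

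Next we truncate the trajectory. Fix $0<\tau\le1/64$. Let $\xi^\circ=(w^\circ,\mu^\circ)$ be the mollification of $\xi$ by a standard even nonnegative kernel of radius $\tau h$. Choose a smooth $0\le\chi\le1$, supported in $[h/4,1-h/4]$ and equal to 1 on $[h/2,1-h/2]$, with $|\chi^{(k)}|\lesssim h^{-k}$. Put $\kappa_e=0$ for $e\in\mathcal V$ and $\kappa_e=1$ otherwise. Define

$$V=\chi(\xi^\circ-\kappa),\qquad f^\flat(t)=h^{-1}\int_{I\cap(t-2h,t+2h)}f .$$

**Claim 3.** The rescaled equation (3.2) has a smooth compactly supported solution $X=V+r+\beta$ on $\mathbb R$ such that

$$|r_e|\le o(1)\,\xi_e^\flat+O_\tau(1)\,(1_{J_0\cup J_1}\xi_e)^\flat,\qquad\|\beta\|_\infty+\|\beta\|_2\to0 .$$

For $e\in\gamma$, the defect $f_e=q(\partial)V_e-\sum_fq_{ef}(\partial)V_f$ is supported in the two transition intervals of $\chi$. Since $\kappa_e\lesssim m_e/h$ for every index, the second line of (3.4) gives $|f_e|=O_\tau(h^{-n-1}m_e)$. Hence $\partial^{-n}f_e$ is the sum of three terms:

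- a function supported in $J_0\cup J_1$, of size $O_\tau(m_e/h)$;
- a polynomial $P^-_e$ restricted to $(h/2,1-h/4)$;
- a polynomial $P_e^+$ restricted to $(1-h/4,\infty)$.

The first term tends to zero in $L^1$. By the first line of (3.4),

$$\partial^{-n}f_e\to V^\infty_e-\sum_fc_{ef}\partial^{n_{ef}}V_f^\infty\quad\text{in }\mathcal D'(\mathbb R),\qquad V^\infty=\zeta-\kappa1_I .$$

Thus $P_e^+\to0$ and $P_e^-$ converges. The same argument with $\kappa$ replaced by 0 shows that

$$\zeta_e-\sum_fc_{ef}\partial^{n_{ef}}\zeta_f=P_e1_I\quad\text{on }\mathbb R.$$

Testing against 1 gives $P_e=1-\sum_{n_{ef}=0}c_{ef}$. By (3.5) and Claim 2, for our choice of $\kappa$,

$$P_e^-\to P_e-\kappa_e+\sum_{n_{ef}=0}c_{ef}\kappa_f=0 .$$

Now put $\Phi=\partial^{-n}V$. Let $\chi_R(t)=\chi_1(t/R)$, where $\chi_1$ is smooth, equals 1 on $(-\infty,2]$ and vanishes on $[3,\infty)$. Define

$$X_f=q(\partial)(\chi_R\Phi_f)\quad(f\notin\gamma),\qquad X_e=\sum_fq_{ef}(\partial)(\chi_R\Phi_f)\quad(e\in\gamma).$$

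This solves (3.2) by Cramer's rule. On $(-\infty,2R]$ we have $X_e=q(\partial)\Phi_e-\partial^{-n}f_e$ for $e\in\gamma$.

Consider $q(\partial)\Phi_e$ for any index $e$. The term of order $n$ is $(1+o(1))V_e$. Lower terms tend to zero locally uniformly. Terms of order $k>n$ have coefficients $o(h^{k-n})$ by (3.4), so they are bounded by $o(1)(\xi_e^\flat+1_I)$.

On $[2R,3R]$, each $\Phi_f$ is a polynomial of degree less than $n$ with bounded coefficients. Thus $X=O(1/R)+o(1)$ there. Letting $R\to\infty$ sufficiently slowly proves Claim 3.

**Claim 4.** These properties are contradictory.

For $Y=(Y_w,Y_\mu)$, put

$$Q_0(Y)=\int Y_w\cdot Y_\mu,\qquad Q_h(Y)=\int Y_w\cdot(k_h*Y_\mu).$$

We have $|V_e|=O_\tau(\xi_e^\flat+1_I)$ and $\|r\|_1\to0$. The convolution of two averaging kernels defining $\flat$, with or without a further factor $k_h$, is $O(k_h)$. Claim 3 and (c) therefore give

$$Q_0(X)=Q_0(V)+o(1+D),\qquad Q_h(X)=Q_h(V)+o(1+D).$$

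Let $\theta'=\lim\sum_j\theta_j(\kappa_j+\kappa_{j'}-\kappa_j\kappa_{j'})\ge0$. Then

$$Q_0(V)=\int\chi^2w^\circ\cdot\mu^\circ-\theta'+o(1).$$

Cover $[h/8,1-h/8]$ by subintervals $J$ of length $h/8$, with bounded multiplicity, such that consecutive ones overlap by at least half. By Lemma 3.2(b),

$$\int\chi^2w^\circ\cdot\mu^\circ\lesssim\sum_JD_J(\tau h)\lesssim\eta+\tau^{1/2}D.$$

Thus, with $M$ independent of $\tau$,

$$Q_0(X)\le M\tau^{1/2}D-\theta'+o(1+D). \tag{3.6}$$

Moreover, $\chi\xi^\circ$ dominates the mollification of $1_{I\setminus(J_0\cup J_1)}\xi$. By (c), $Q_h(V)\ge cD-2$, where $c>0$ is independent of $\tau$.

The function $S_X=\sum_j\theta_j\operatorname{Re}(\hat X_j\overline{\hat X_{j'}})$ is nonnegative outside an interval shrinking to 0, because the original length of $I$ tends to zero. It converges in $L^1_{\rm loc}$ to the corresponding function $S$ for $V^\infty$. Hence $S$ is continuous and nonnegative, does not depend on $\tau$, and satisfies $S(0)=1-\theta'$. Plancherel's theorem gives

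$$Q_0(X)\ge Q_h(X)-o(1),\qquad\liminf Q_0(X)\ge\frac1{2\pi}\int S .$$

The first inequality and (3.6), used with one small $\tau$, show that $D$ is bounded. The second inequality and (3.6), with $\tau\to0$, then give

$$\theta'+\frac1{2\pi}\int S\le0.$$

Therefore $\theta'=0$ and $S\equiv0$, contrary to $S(0)=1-\theta'$. □

We return to the algorithm. For $0<\eta\le1$ put

$$\mathcal K_\eta=\{\xi\in\mathcal A:\xi\ge0,\ \Gamma(\xi)\le\eta\},\qquad U_e(I)=\sup_{\xi\in\mathcal K_\eta}\xi_e(I).$$

The set $\mathcal K_\eta$ is convex. Steps 1–3 estimate the numbers $\eta/U_{e'}(J)$.

**Lemma 3.3** *There is a constant $M$ such that the following statements hold.*

(i) *If $\xi\in\mathcal A$ and $\|\xi^-\|_1\le1$, then $w\cdot\mu\ge|\xi|/M-M(1+|\xi^-|)$ almost everywhere.*

(ii) *$U_e(I)\lesssim\eta+|I|$ and $U_e(I)U_{e'}(I)\lesssim|I|(\eta+|I|)$.*

(iii) *Some $\xi\in\mathcal K_\eta$ satisfies $\xi_e\ge\eta/(MU_{e'}(I))$ on $I$. In particular, $U_e(I)\gtrsim\eta$ if $|I|\ge\eta$.*

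*Proof* Write $\mu=(\mu^1,\mu^2)$. Pointwise,

$$w\cdot\mu=(u-\bar v)\cdot(Au+\varepsilon Fu)+\bar v\cdot\mu^1+\lambda\cdot(b-E\bar v).$$

Since $\Omega$ is bounded, $|u|+|\mu^2|\lesssim1+|\xi^-|$. Also,

$$Au+\varepsilon Fu=(G_A+\varepsilon G_F)(\infty)u+O(1+\|u\|_1),$$

and this matrix is monotone. These facts give (i) and (ii).

By the theorem of the alternative, there is $\bar\lambda>0$ with $E^{\m T}\bar\lambda>0$. Hence $\mathcal A$ contains a strictly positive element, and $U_e(I)>0$. Adding a small fixed multiple of $\eta\bar\lambda1_I/|I|$ to the multiplier of $\xi^*$ shows that $U_e(I)\gtrsim\eta$ for the components of $\lambda$ and $\mu^1$.

Let $\alpha=\eta/(MU_{e'}(I))$ with $M$ large. Let $\beta$ equal $\alpha1_I$ in component $e$ and zero elsewhere. If $e$ is a component of $u$ or $\mu^2$, then $\alpha$ is below the margin of $\bar v$. Thus the constraints shifted by $\beta$ are always feasible.

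Lemma 2.1 and pointwise duality give $\xi\in\mathcal A$ with $\xi\ge\beta$ and $\Gamma(\xi-\beta)=0$. This means $\Gamma(\xi)=\alpha\xi_{e'}(I)$. If $\Gamma(\xi)>\eta$, then $\xi^*+(\eta/\Gamma(\xi))(\xi-\xi^*)\in\mathcal K_\eta$. This would give $U_{e'}(I)\ge\eta/\alpha=MU_{e'}(I)$, which is impossible. Hence $\xi\in\mathcal K_\eta$, and (iii) follows. □

Set $L=4\log_2(K/\varepsilon)$.

**Lemma 3.4** *Let $K\ge L^2$ be sufficiently large, and let $\eta\ge2^{-L}$. Consider a graded mesh with at most $K$ cells, all of length at least $\eta$, whose end cells have length $\eta$. Suppose that*

$$U_e(J)U_{e'}(J')\le K^{12}\eta|J|\qquad(J\sim J'), \tag{3.7}$$

$$\eta/(K^2U_{e'}(J))\le W_{e,J}\le1 . \tag{3.8}$$

*If Step 3 halves a weight, then (3.8) remains true. Otherwise, $\varepsilon\|\tilde u-u_\varepsilon\|^2\le K^2\eta$, and $W_{e,J}U_{e'}(J)\le K^2\eta$ for all cells except the end cells.*

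*Proof* Let $z$ be the fixed point of the contraction $z\mapsto(1-\delta)|g[z]|$. Write $\xi=\xi[z]$ and $g=g[z]$. Then

$$x\cdot y\le-\delta|g|^2/4,\qquad x_j^-+y_j^-=\delta|g_j|/2 . \tag{3.9}$$

Define

$$\rho_{e,J}=W_{e,J}\int_J|\xi_{e'}|,\qquad\rho=\max\{\eta,\max_{e,J}\rho_{e,J}\},\qquad\theta=\eta/\rho,\qquad v=(\xi-W)^- .$$

Since $g=\Lambda^{1/2}w-\Lambda^{-1/2}\mu$, (3.9) gives $W_{e',J}v_e(J)\le\delta\rho$. From $W\le\xi+v$ we obtain $W_{e,J}W_{e',J}|J|\le2\rho$. Expanding $\Gamma(\xi-W)=\int x\cdot y$ gives

$$\Gamma(\xi)+\delta\|g\|^2/4\le2NK\rho . \tag{3.10}$$

*Comparison with $\mathcal K_\eta$.* For any $\xi^1\in\mathcal K_\eta$ set

$$\zeta=\frac{\theta\xi+\xi^1}{1+\theta}\in\mathcal A,\qquad\bar\zeta=\zeta+\frac{\theta v}{1+\theta}\ge\frac{\theta W+\xi^1}2 .$$

Convexity gives $\Gamma(\zeta)\lesssim K\eta$. By (3.8),

$$\int_J|\zeta_e|\lesssim K^2U_e(J),\qquad\theta v_e(J)\le\delta K^2U_e(J).$$

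Use the Hardy–Littlewood inequality to choose a point $t_J$ in the middle third of each cell. We can arrange that, for all adjacent $J,J'$, Lemma 3.2(a) applies to $\zeta$ on $I=(t_J,t_{J'})$ with

$$\alpha_e\lesssim K^2(U_e(J)+U_e(J'))/|J|.$$

Take $h=K^{-34}|I|$. By (3.7), the error in that lemma is $O(\eta/K)$. Replacing $\zeta$ by $\bar\zeta$ in $D_I(h)$ costs $O(\delta K^{34}K^{16}\eta)=O(\eta/K)$.

Let $B$ be the union of the two remaining end pieces. Lemma 3.3(ii) gives $\|\zeta^-\|_1\le1$ and $\theta\int_B|v|\le\eta$. Apply Lemma 3.3(i) on $B$ and sum over the pieces. Writing $\bar D_I$ for $D_I(h)$ computed from $\bar\zeta$, we obtain

$$0\le\sum_I\bar D_I+\frac1M\int_B|\bar\zeta|\le\Gamma(\zeta)+O(\eta)\lesssim K\eta . \tag{3.11}$$

In particular,

$$\bar\zeta_e\ge\alpha\text{ on }J\quad\Longrightarrow\quad\alpha\,\bar\zeta_{e'}(J\setminus B)\lesssim K\eta . \tag{3.12}$$

For $\xi^1=\xi^*$ we have

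$$\Gamma(\zeta)=\frac\theta{1+\theta}\Gamma(\xi)-\frac\theta{(1+\theta)^2}\Gamma(\xi-\xi^*).$$

Together with (3.10) and (3.11), this yields

$$\Gamma(\xi-\xi^*)+\delta\|g\|^2\lesssim K\rho . \tag{3.13}$$

*The grid error.* Let $Q$ be a layer of a cell $J$ that does not touch an endpoint of $J$. Then $3Q\subset J$, and $\xi-W$ solves (3.2) on $J$. Choose $Q\subset I\subset3Q$ by the Hardy–Littlewood inequality, and take $h=\delta^9|Q|$. Lemma 3.2(a) bounds

$$\iint_{I\times I}k_h(t-s)\,x(t)\cdot y(s)-\int_Ix\cdot y$$

from above by $O(\delta^{9/2})\|g\|_{L^2(3Q)}^2$. Because $x\cdot y\le0$ and $|z(t)-z(s)|\le(1-\delta)|g(t)-g(s)|$, the same expression is at least

$$\frac\delta8\iint_{I\times I}k_h(t-s)|g(t)-g(s)|^2 .$$

Hence $\|g-\Pi g\|^2_{L^2(Q)}\lesssim\delta^{7/2}\|g\|^2_{L^2(3Q)}$. The intervals $3Q$ have multiplicity $O(K)$.

For the outermost layers we use a crude bound. The Cauchy–Schwarz inequality gives $\rho\le1+\|g\|$, so $\rho\le K^{53}$ by (3.13). All weights are at least $2^{-O(L)}$. Since $\mu=G(\infty)w+O(1+\|w\|_1)$ and $G(\infty)$ is monotone, we have $x\cdot y\ge-2^{O(L)}|x|$. Now (3.9) gives $\|g\|_\infty\le2^{O(L)}$. The outermost layers have total length $2^{1-K}$. Summing over all layers gives

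$$\|g-\Pi g\|\le K^{-59}\sqrt\rho .$$

The same bound holds for $z$, $x$ and $y$. Since Step 2 iterates a $(1-\delta)$-contraction,

$$\|\tilde z-z\|\le\delta^{-1}\|g-\Pi g\|+e^{-K}\|z\|\le K^{-7}\sqrt\rho .$$

Using $W_{e,J}W_{e',J}|J|\le2\rho$ and the Cauchy–Schwarz inequality, we conclude that

$$|\tilde\rho_{e,J}-\rho_{e,J}|\le\rho/8.$$

*A weight $W_{e,J}$ is halved.* Then $\rho_{e,J}\ge3\rho/4$, so $\bar\zeta_{e'}(J)\ge\eta/(4W_{e,J})$. Choose $\xi^1$ by Lemma 3.3(iii). From (3.11), (3.12) and $U_{e'}(J)\gtrsim\eta$ we obtain $\bar\zeta_{e'}(J)\lesssim KU_{e'}(J)$. Thus $W_{e,J}\gtrsim\eta/(KU_{e'}(J))$, and halving preserves (3.8).

*No weight is halved.* Then $\rho\le3\eta$, so $\bar\zeta\ge W/6$. Apply (3.12) and take the supremum over $\xi^1$. This gives $W_{e,J}U_{e'}(J)\lesssim K\eta$ outside the end cells. Finally, $\Gamma(\tilde\xi-\xi)\le\|\tilde z-z\|^2\le\eta$. By (3.1) and (3.13), $\varepsilon\|\tilde u-u_\varepsilon\|^2\lesssim K\eta$. □

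**Theorem 3.2** *Assume (C1)–(C3). There are constants $c,M$, depending only on $A,F,\Omega$, with the following property. For every $\varepsilon\in(0,1)$ and every integer $K\ge(2+\log(1/\varepsilon))^c$, Algorithm 3.1 stops after at most $K^{520}$ operations in the sense of Remark 3.1. Its output $v_\varepsilon\in C$ satisfies $\|v_\varepsilon-u_\varepsilon\|\le\varepsilon$ and*

$$\sup_{y\in C}\langle Av_\varepsilon,v_\varepsilon-y\rangle\le M\varepsilon,\qquad\sup_{y\in\mathrm{VI}(C,A)}\langle Fv_\varepsilon,v_\varepsilon-y\rangle\le M\varepsilon .$$

*Moreover, $v_\varepsilon$ converges in norm to the solution of the (BVIP) as $\varepsilon\to0$.*

*Proof* Choose $c$ so large that $K\ge L^{c_*+4}$ and that $K$ is as large as required above. Until termination, $\eta\ge2^{-L}$. A *phase* is a part of the run with constant $\eta$. We verify the hypotheses of Lemma 3.4 by induction along the run.

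Initially, (3.7) follows from Lemma 3.3(ii). After every Step 1, (3.8) follows from Lemma 3.3(iii), and Lemma 3.4 preserves it.

**Claim 1.** All cells have length at least $\eta$, the end cells have length $\eta$, and there are at most $K$ cells.

If Step 5 selects $J$, then (3.8) gives

$$U_{e'}(J)U_e(J')>K^3\eta|J| . \tag{3.14}$$

By Lemma 3.3(ii), this forces $|J|\ge2\eta$. The assertions about lengths follow.

Let $k=\lfloor L^{c_*}\rfloor+1$. Suppose that more than $5(L+1)k$ cells are selected in one phase. Then $k$ of them have equal length and disjoint intervals $I=5J\cap(0,1)$. For each of these, choose two elements of $\mathcal K_\eta$ attaining at least half of the two suprema in (3.14). The average of all $2k$ elements belongs to $\mathcal K_\eta$. On each of the $k$ intervals it satisfies

$$a(I)\ge K^3\eta/(80k^2)\ge\eta .$$

This contradicts Theorem 3.1.

Thus each phase makes $O(L^{c_*+1})$ selections. Restoring grading after a bisection adds $O(L)$ cells, and there are at most $L$ phases. The number of cells is therefore $O(L^{c_*+3})\le K$.

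**Claim 2.** Inequality (3.7) always holds.

In the first phase, Step 5 selects no cell, so there is nothing more to prove. At the end of any phase, Lemma 3.4 and the test in Step 5 give

$$U_e(J)U_{e'}(J')\lesssim K^{11}\eta|J|\qquad(J\sim J'). \tag{3.15}$$

For pairs involving an end cell, use Lemma 3.3(ii) instead. Halving $\eta$ does not increase $U_e$, so (3.15) remains valid for these old cells in the next phase.

Let $J\sim J'$ be cells occurring in that next phase. Put $I=J\cup J'$, and let $J_0$ be the old cell containing $J$. If $J_0$ is an end cell, Lemma 3.3(ii) gives (3.7). If $|I|>|J_0|/12$, then (3.15) gives it.

Otherwise, let $I_0$ be concentric with $I$ and of length $|J_0|/12$. Then $3I_0$ lies in two adjacent old cells. Apply Lemma 3.2(b) to the average of two elements of $\mathcal K_\eta$ that nearly attain $U_e(I)$ and $U_{e'}(I)$. We obtain

$$\frac{U_e(I)U_{e'}(I)}{|I|}\lesssim D_{I_0}(|I|)\lesssim\eta+a(3I_0)\lesssim K^{11}\eta .$$

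This proves (3.7) and completes the induction.

**Claim 3.** The stated cost and accuracy bounds hold.

By (3.8) and Lemma 3.3(ii), each weight is halved $O(L)$ times after a visit to Step 1. Every Step 5 adds a cell, so there are at most $K$ such visits. Step 2 is therefore executed $O(K^3)$ times. By Remark 3.1, the total cost is $O(K^{3+52+461})\le K^{520}$.

At termination, Lemma 3.4 gives $\|v_\varepsilon-u_\varepsilon\|\le\|\tilde u-u_\varepsilon\|\le\varepsilon$. For $y\in C$,

$$\langle Au_\varepsilon,u_\varepsilon-y\rangle\le\varepsilon\langle Fu_\varepsilon,y-u_\varepsilon\rangle\lesssim\varepsilon .$$

For $y\in\mathrm{VI}(C,A)$,

$$\varepsilon\langle Fu_\varepsilon,u_\varepsilon-y\rangle\le\langle Au_\varepsilon,y-u_\varepsilon\rangle\le\langle Ay,y-u_\varepsilon\rangle\le0 .$$

Since $A,F$ are Lipschitz continuous and $C$ is bounded, both gap estimates follow. Lemma 2.1 gives the strong convergence. □

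**Remark 3.2** We make the following observations.

- Theorem 3.2 requires no bang-bang structure, strict complementarity, controllability or error bound. It also requires no symmetry of $A$ or $F$.
- It does not conflict with black-box lower bounds such as [6], because the algorithm uses the matrices in (2.1).
- If $h$ is a positive function on $C$, then $u\mapsto h(u)Au$ is pseudomonotone and has the solution set $\mathrm{VI}(C,A)$. Running the algorithm on $A$ therefore also treats these problems. An example is the scaled Volterra operator of [1, Example 4.3], with its ball constraint replaced by pointwise bounds.
- We claim no rate for $\|v_\varepsilon-p\|$ and no bit-complexity bound. The constant $c$ comes from a compactness argument and is not explicit.

## 4 Application to optimal control problems

Consider the system $\dot x=Hx+Bu$, $x(0)=x_0$, with $u(t)\in\Omega$. For $i=1,2$, let

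$$\mathcal J_i(u)=\Phi_i(x(1))+\int_0^1\ell_i(x(t),u(t))\,dt,$$

where $\Phi_i$ and $\ell_i$ are convex polynomials of degree at most two. Assume that $\ell_2(x,u)-\psi|u|^2/2$ is convex for some $\psi>0$.

**Corollary 4.1** *Fix such a problem with $\Omega$ as in (C1), and let $p$ minimize $\mathcal J_2$ over the minimizers of $\mathcal J_1$ on $C$. With the least $K$ allowed by Theorem 3.2, Algorithm 3.1 uses $(2+\log(1/\varepsilon))^{O(1)}$ exact real operations. Its output satisfies*

$$\mathcal J_1(v_\varepsilon)\le\min_C\mathcal J_1+O(\varepsilon),\qquad\mathcal J_2(v_\varepsilon)\le\mathcal J_2(p)+O(\varepsilon),$$

*and $v_\varepsilon\to p$ in $L^2$ as $\varepsilon\to0$.*

*Proof* We have $\nabla\mathcal J_i(u)=\nabla_u\ell_i+B^{\m T}\pi_i$, where

$$-\dot\pi_i=H^{\m T}\pi_i+\nabla_x\ell_i,\qquad\pi_i(1)=\nabla\Phi_i(x(1)).$$

With the state $(x,\pi_i,1)$, these gradients have the form (2.1). Apply Theorem 3.2 to $A=\nabla\mathcal J_1$ and $F=\nabla\mathcal J_2$, and use convexity. □

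**Example 4.1** The harmonic oscillator and the double integrator in [1, Examples 4.4 and 4.5] have $\ell_1=0$. They are covered after rescaling time and translating the control.

**Example 4.2** The finite-horizon Fuller problem minimizes $\int|x|^2$ subject to $\ddot x=u$ and $u(t)\in\Omega$. Corollary 4.1 applies when $\Omega$ is an interval, the classical setting of chattering [11]. It also applies when $\Omega$ is a triangle, the model used to exhibit chaotic switching in [12].

## 5 Conclusions

For monotone affine time-invariant problems with polytope constraints, only polylogarithmically many switchings matter at a given accuracy. We used this fact to solve each fixed bilevel problem of this class, with a strongly monotone upper level, to gap $O(\varepsilon)$ in polylogarithmically many exact real operations. No numerical experiments were performed. Explicit and practical exponents, a bit-complexity analysis, and extensions to time-varying or nonlinear dynamics remain open.

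## References

1. Tan, B., Li, S., Qin, X.: An accelerated extragradient algorithm for bilevel pseudomonotone variational inequality problems with application to optimal control problems. RACSAM **115**, 174 (2021)
2. Yamada, I.: The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings. Stud. Comput. Math. **8**, 473–504 (2001)
3. He, B.S.: A class of projection and contraction methods for monotone variational inequalities. Appl. Math. Optim. **35**, 69–76 (1997)
4. Dvurechensky, P., Marschner, M., Shtern, S., Staudigl, M.: Extragradient methods with complexity guarantees for hierarchical variational inequalities. arXiv:2512.20791 (2025)
5. Boţ, R.I., Chenchene, E., Csetnek, E.R., Hulett, D.A.: Accelerating diagonal methods for bilevel optimization: unified convergence via continuous-time dynamics. arXiv:2505.14389 (2025)
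6. Zhang, H., Chen, L., Xu, J., Zhang, J.: Functionally constrained algorithm solves convex simple bilevel problems. arXiv:2409.06530 (2024)
7. Preininger, J., Vuong, P.T.: On the convergence of the gradient projection method for convex optimal control problems with bang-bang solutions. Comput. Optim. Appl. **70**, 221–238 (2018)
8. Pietrus, A., Scarinci, T., Veliov, V.M.: High order discrete approximations to Mayer's problems for linear systems. SIAM J. Control Optim. **56**, 102–119 (2018)
9. von Daniels, N.: Tikhonov regularization of control-constrained optimal control problems. arXiv:1704.05797 (2017)
10. Weiser, M.: Interior point methods in function space. SIAM J. Control Optim. **44**, 1766–1786 (2005)
11. Zelikin, M.I., Borisov, V.F.: Theory of Chattering Control. Birkhäuser, Boston (1994)
12. Zelikin, M.I., Lokutsievskiy, L.V., Hildebrand, R.: Typicality of chaotic fractal behavior of integral vortices in Hamiltonian systems with discontinuous right hand side. J. Math. Sci. **221**, 1–136 (2017)
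13. Caponigro, M., Ghezzi, R., Piccoli, B., Trélat, E.: Regularization of chattering phenomena via bounded variation controls. IEEE Trans. Autom. Control **63**, 2046–2060 (2018)
14. Boarotto, F., Sigalotti, M.: Time-optimal trajectories of generic control-affine systems have at worst iterated Fuller singularities. Ann. Inst. H. Poincaré Anal. Non Linéaire **36**, 327–346 (2019)
15. van Bokhoven, W.M.G.: Piecewise-Linear Modelling and Analysis. Ph.D. thesis, Eindhoven (1981)
16. Lions, P.L., Mercier, B.: Splitting algorithms for the sum of two nonlinear operators. SIAM J. Numer. Anal. **16**, 964–979 (1979)
17. Chubanov, S.: A polynomial projection algorithm for linear feasibility problems. Math. Program. **153**, 687–713 (2015)
18. Stewart, G.W.: On scaled projections and pseudoinverses. Linear Algebra Appl. **112**, 189–193 (1989)
19. Furstenberg, H.: Ergodic fractal measures and dimension conservation. Ergodic Theory Dynam. Systems **28**, 405–422 (2008)
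20. Browder, F.E.: Existence and approximation of solutions of nonlinear variational inequalities. Proc. Natl. Acad. Sci. USA **56**, 1080–1086 (1966)
21. Kinderlehrer, D., Stampacchia, G.: An Introduction to Variational Inequalities and Their Applications. Academic Press, New York (1980)
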